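# On the Self-Synchronization of Frequency-Responsive AI Data Centers: An Exact Criterion for Markov Workloads on DC Power-Flow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability studies often represent the frequency response of an Artificial Intelligence (AI) data center as extra damping, and treat its switching between computational phases as exogenous. Throttling, however, also changes when jobs switch. We close this loop for one data center with $N$ statistically identical finite-state Markov jobs, on an arbitrary DC power-flow network with swing and governor dynamics. The log-speed of each phase is a stable linear filter of the local frequency, and the droop loop is assumed stable. We give necessary and sufficient conditions for the long-run mean-square frequency deviation to vanish as $N\to\infty$ for every workload. If they fail, some workload with arbitrarily long mean dwell times keeps the deviation above a constant independent of $N$, from every initial state. When a single throttling signal slows the phases unequally, the conditions impose an explicit, topology-independent lower bound on its mean response delay. When the phase condition of the criterion fails, suitable two-phase training loops already give a deviation of order at least $1/\log N$.

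**Index Terms:** Transmission systems, data centers, stochastic hybrid systems, synchronization, Foster–Lyapunov methods, negative imaginary systems.

## I. Introduction

AI data centers alternate between phases with very different power demands, and can force oscillations in transmission systems [2], [3]. They are also being developed as a source of frequency response, since GPU throttling can act in about 100 ms [4]. Shenoy et al. [1] include both features in a switched affine differential-algebraic equation (DAE), for which they prove practical stability and recurrence. They use the law of large numbers to motivate their model of many concurrent jobs, and leave its breakdown for future work. In their model the grid has no influence on the switching.

A throttled job is also a delayed job, and all jobs respond to the same frequency. Frequency response therefore couples jobs that would otherwise be independent. The question is which controllers preserve the cancellation of their power swings. Since a grid operator does not know the workload, the answer should hold for every workload.

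The closest work is by Le Roux Tardif [5], who studies training jobs behind a shared power cap, with no frequency response. A leading-order phase reduction there shows that phase-dependent throttling couples jobs, that uniform throttling does not, and that the loop's phase lag sets the sign of the coupling. Synchronization through grid frequency is known for thermostatic loads, where particular control laws or heterogeneity can prevent it [6]–[8]. Bušić and Meyn [9] relate the linearized response of Markov loads to their power spectrum, and prove positive realness for one design with reversible chains. These works do not characterize the controllers that are safe for all workloads.

The contributions of this paper, for one data center with Markov workloads on the network model of [1], are the following.

1. We characterize the safe controllers among all stable linear filters acting on log-speeds, assuming a stable droop loop (Theorem 1). The result concerns the nonlinear $N$-job process and assumes neither weak coupling nor reversibility.
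2. We show that every other such controller has a workload whose frequency deviations do not vanish as $N\to\infty$. No lower bound on mean dwell times prevents this.
3. We derive a speed limit for a single throttling signal that slows the phases unequally (Theorem 2). For a first-order lag we find the exact smallest safe time constant.
4. We give a jitter threshold below which weakly coupled two-phase training loops lose the $1/N$ scaling (Theorem 3).

Sufficiency combines a standard entropy balance [12] with the negative imaginary, or counterclockwise, stability principle [10], [11]. The main difficulty is necessity. Linear instability does not bound long-run averages below by a constant, because trajectories may return to the equilibrium and linger there. We exclude this with a Foster–Lyapunov function built from an indefinite quadratic form, drawing on dominance theory [14] and on nonconvergence arguments for stochastic approximation [15].

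Section II fixes notation and Section III presents the model. Sections IV and V treat arbitrary workloads and training loops, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Notation

The imaginary unit is $j$, and $^*$ denotes conjugate transpose. Measures on a finite set are row vectors, and $\mu(\varphi)=\sum_k\mu_k\varphi_k$. Transfer functions are real, rational and proper. The letters $c,C$ denote positive constants that may change from line to line and never depend on $N$.

### B. Markov Workloads

Let $\mathcal Q$ be a finite set of modes, such as forward pass, decode and idle, with powers $p=(p_q)$. Fix modes $\mathrm{hi}$ and $\mathrm{lo}$ of largest and smallest power, and assume $\Delta:=p_{\rm hi}-p_{\rm lo}>0$.

**Definition 1.** A *workload* is an irreducible rate matrix $W$ on a finite set of stages, together with a mode $q(k)$ for each stage $k$. Its stationary law is denoted by $\pi$.

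Several stages may share a mode. This allows phase-type dwell times, correlated mode sequences and nearly periodic cycles. Functions of the mode are also regarded as functions of the stage.

## III. Power Transmission System with a Frequency-Responsive Data Center

### A. Network and Devices

We use the connected DC power-flow network of [1], with synchronous generators, grid-forming and grid-following inverters, and the frequency divider. Eliminating the algebraic variables gives, in deviations from the operating point,

$$
\begin{aligned}
\dot\delta&=\varpi, & M\dot\varpi&=-D\varpi-B_r\delta+p^{\rm m}-hd,\\
\tau_i\dot p^{\rm m}_i&=-p^{\rm m}_i-R_i^{-1}\varpi_i, & \omega&=h^\top\varpi .
\end{aligned}\tag{1}
$$

Here $\delta$ and $\varpi$ are the angles, modulo a common rotation, and the frequencies of the generators and grid-forming inverters. Only generators have a governor state $p_i^{\rm m}$, and sums involving $R_i$ run over them. The matrix $M\succ0$ is diagonal, and $B_r\succeq0$ is the Kron-reduced Laplacian. The symmetric matrix $D\succ0$ includes the grid-following response.

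The data center has demand deviation $d$ and measures the frequency $\omega$. Its divider weights satisfy $h^\top\mathbf 1=1$.

System (1) is asymptotically stable (Appendix B-C). Let $G_0$ be its transfer function from $-d$ to $\omega$. Then $G_0(0)=1/b_0$, where

$$b_0:=\mathbf 1^\top D\mathbf 1+\textstyle\sum_iR_i^{-1}.$$

### B. Datacenter Load and Controller

The facility runs $N$ jobs with a common workload, and a job in mode $q$ draws $p_q/N$. Let $\mu$ be the empirical distribution of their stages. Dispatch covers the nominal mean demand $\pi(p)$.

A *controller* consists of stable transfer functions $K$ and $Z=(Z_q)_{q\in\mathcal Q}$, acting through

$$w=\mu(p)-\pi(p),\qquad d=w+K(s)\omega,\qquad u_q=Z_q(s)\omega .\tag{2}$$

Thus $K$ is the facility's droop, and work in mode $q$ advances at speed $e^{u_q}$. Each job has its own independent source of randomness, and moves from stage $k$ to stage $l$ at rate

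$$e^{u_{q(k)}}W_{kl}.\tag{3}$$

The load model of [1] corresponds to a constant $K=K_{dc}$ and $Z=0$.

### C. Stochastic Hybrid Model

Let $x$ collect the states of (1) and of a stable realization of the controller. It is continuous across the jumps (3) and flows according to

$$\dot x=Ax-Bw,\qquad u=C_ux.\tag{4}$$

**Assumption 1.** The matrix $A$ is Hurwitz.

This is the counterpart of the mode-wise stability assumed in [1]. The transfer function from $-w$ to $\omega$ is $G=G_0/(1+KG_0)$. Define

$$\overline J_N=\sup\,\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\,\omega^2,\qquad \underline J_N=\inf\,\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E\,\omega^2,$$

where the supremum and infimum are over initial states.

**Definition 2.** A controller is *safe* if $\overline J_N\to0$ for every workload. It is *self-synchronizing* if $\liminf_N\underline J_N>0$ for some workload.

## IV. Stability under Arbitrary Workloads

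### A. An Exact Criterion

Define the differential sensitivity and its loop transfer function by

$$Z_d=(Z_{\rm hi}-Z_{\rm lo})/\Delta,\qquad L=GZ_d .$$

The following is the main result. It is proved in Appendix B.

**Theorem 1.** *Under Assumption 1, a controller is safe if and only if*

- **(C1)** $Z_q=Z_{\rm lo}+(p_q-p_{\rm lo})Z_d$ *for every mode* $q$;
- **(C2)** $\operatorname{Im}L(j\Omega)\le0$ *for all* $\Omega>0$;
- **(C3)** $\Delta^2L(0)\le4$.

*Moreover:*

*(a) If these conditions hold and (C3) is strict, then $\overline J_N\le C/N$ for every workload, with $C$ depending on the workload.*

*(b) If one of them fails, the controller is self-synchronizing. For every $\Lambda>0$, the workload can be chosen so that its mode changes at nominal rate at most $\Lambda$.*

**Remark 1.** Condition (C1) says that, apart from a factor common to all modes, speeds are Boltzmann factors of the mode powers. It does not involve the grid. If it fails, however slightly, no amount of inertia or damping makes the controller safe. On the other hand, a *common clock*, meaning that all $Z_q$ are equal, is safe at any gain and bandwidth allowed by Assumption 1.

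**Remark 2.** When (C1) or (C2) fails, the workload in (b) is close to i.i.d. mode selection, the mechanism used for inference in [1]. Its mode probabilities are only slightly modulated by each job's own clock. The lower bound on $\underline J_N$ depends on this workload and may be small.

### B. A Speed Limit for Frequency Response

Suppose that one throttling signal $F(s)\omega$ produces both the droop and the slowdown:

$$K=K_{dc}F,\qquad Z_q=z_qF,\qquad K_{dc}\ge0,\quad F\text{ stable},\quad F(0)=1.\tag{5}$$

Unequal sensitivities $z_q$ arise when a lower GPU clock slows computation more than communication. The *mean delay* $-F'(0)$ is the first moment of the impulse response of $F$. Define

$$T_0=\frac{\sum_i\tau_i/R_i-\sum_iM_i}{b_0},\qquad T_*=\sup_{\Omega>0}\frac{\operatorname{Im}G_0(j\Omega)}{\Omega\operatorname{Re}G_0(j\Omega)} .$$

**Theorem 2.** *Consider (5) under Assumption 1, with the $z_q$ not all equal. The controller is safe if and only if*

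$$z_q=\beta_0+\beta p_q\quad\text{for some }\beta_0\in\mathbb R\text{ and }0<\beta\le4(b_0+K_{dc})/\Delta^2,\tag{6}$$

*and $\operatorname{Im}(FG_0)(j\Omega)\le0$ for all $\Omega>0$. In particular:*

*(a) Every safe controller of this form has mean delay at least $T_0$.*

*(b) For $F(s)=1/(1+Ts)$ with $T\ge0$, Assumption 1 holds automatically, and the controller is safe if and only if (6) holds and $T\ge T_*$. Also $T_0\le T_*<\infty$.*

**Remark 3.** The instantaneous droop of [1] has $F=1$. On every network with $\sum_i\tau_i/R_i>\sum_iM_i$, and at every bus, it is therefore safe under (5) only if all modes are slowed equally.

**Example 1.** For a single generator,

$$\frac{\operatorname{Im}G_0(j\Omega)}{\Omega\operatorname{Re}G_0(j\Omega)}=\frac{\tau/R-M(1+\tau^2\Omega^2)}{1/R+D(1+\tau^2\Omega^2)} .$$

This ratio decreases in $\Omega$, so $T_*=T_0$. With the per-unit values $M=10$ s, $D=1$, $R=0.05$ and $\tau=5$ s, the limit in Theorem 2(a) is $90/21\approx4.3$ s, and a first-order lag attains it. A data center that slows its phases unequally must then respond almost as slowly as the turbine.

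## V. Stability under Training Workloads

We now show that (C2) already matters for jobs that simply alternate between computation and communication.

A *training loop* $(n,\theta,\Omega)$ is a directed cycle of $n$ stages, each left at rate $n\Omega/2\pi$. The first $\theta n$ stages have mode $\mathrm{hi}$ and the others have mode $\mathrm{lo}$. Its nominal iteration time has mean $2\pi/\Omega$ and relative standard deviation $n^{-1/2}$.

For any workload, let $\gamma(t)$ be the stationary autocovariance of $p$ at nominal speed, and let $\hat\gamma$ be its Laplace transform. Set

$$Y(s)=s\hat\gamma(s)-\gamma(0).$$

The next result is proved in Appendix C.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) Suppose a workload uses only the modes $\mathrm{hi}$ and $\mathrm{lo}$, and $1+LY$ has a zero with positive real part. Then, for large $N$, $\underline J_N\ge c/\log N$, and $(x,\mu)$ leaves a fixed neighborhood of $(0,\pi)$ in expected time at most $C\log N$.*

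*(b) Let $\operatorname{Im}L(j\Omega)>0$ for some $\Omega>0$, and let $\epsilon>0$. There are $\gamma_0,n_0>0$, depending only on $L,\Omega,\epsilon$, such that (a) applies to every training loop with $n\ge n_0$, $\Delta^2\theta(1-\theta)\le\gamma_0$ and*

$$n\,\Delta^2\sin^2(\pi\theta)\operatorname{Im}L(j\Omega)\ge(1+\epsilon)\pi^3.\tag{7}$$

Such loops exist whenever (C2) fails: take a rational $\theta$ near $0$ or $1$, and then a large multiple $n$ of its denominator. For these loops we prove the bound $c/\log N$, not a constant bound.

**Example 2.** On the grid of Example 1, take two modes with $\Delta=0.05$ and $z_{\rm hi}-z_{\rm lo}=10$, and let $K_{dc}=2$ and $F=1$. For iterations of 20 s,

$$1/G(j\Omega)\approx8.77-5.92j,\qquad \Delta^2\operatorname{Im}L(j\Omega)\approx0.026 .$$

At $\theta=1/2$, the leading-order threshold in (7) corresponds to a jitter of about $2.9\%$. By Theorem 2, adding a lag of $4.3$ s makes the same facility safe for every workload.

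## VI. Conclusion

Once throttling acts on the progress of jobs, mode-wise stability and long dwell times no longer ensure that their power swings cancel. Conditions (C1)–(C3) determine exactly when they do so for every Markov workload. With a single throttling signal, a safe controller must either slow all phases equally or have mean delay at least $T_0$.

The analysis uses DC power flow, one site, and a droop term that does not depend on the current mode mix. Exact criteria for several sites and for AC power flow remain open.

## Appendix A. Auxiliary Definitions and Lemmas

Since $|w|\le\Delta$ and $A$ is Hurwitz, there is an ellipsoid, independent of the workload, that $x$ enters in finite time and never leaves. Let $\mathcal K$ be its product with the probability simplex. Write $X=(x,\mu)$ and $X_*=(0,\pi)$. The generator is

$$\mathcal L_N\varphi=(Ax-Bw)\cdot\nabla_x\varphi+N\sum_{k\ne l}\alpha_{kl}(X)\big[\varphi(X+\eta_{kl}/N)-\varphi(X)\big],$$

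where $\alpha_{kl}=\mu_ke^{u_{q(k)}}W_{kl}$ and $\eta_{kl}$ moves a unit mass from $k$ to $l$. For fixed smooth $\varphi$, we have $\mathcal L_N\varphi=f\cdot\nabla\varphi+O(1/N)$ on $\mathcal K$, where $f$ is the vector field of the mean-field system

$$\dot x=Ax-Bw,\qquad \dot\mu=\mu\operatorname{diag}(e^{u})W.\tag{8}$$

Dots denote derivatives along (8), and $\Phi_t$ is its flow.

Let $\mathcal M_N$ be the set of probability measures $\nu$ on the $N$-job states in $\mathcal K$ such that $\int\mathcal L_N\varphi\,d\nu=0$ for all smooth $\varphi$. By Dynkin's formula, it contains every limit point of the time-averaged laws. Hence

$$\inf_{\mathcal M_N}\int\omega^2d\nu\le\underline J_N\le\overline J_N\le\sup_{\mathcal M_N}\int\omega^2d\nu.\tag{9}$$

**Lemma 1.** *Every $\nu\in\mathcal M_N$ satisfies $\int|X-X_*|^2d\nu\le C\big(\int\omega^2d\nu+1/N\big)$.*

*Proof.* The controller is stable and driven by $\omega$. Testing $\nu$ against a quadratic Lyapunov function of its state gives $\int|u|^2d\nu\le C\int\omega^2d\nu$.

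With $u$ set to zero, (8) is linear in $X-X_*$, block triangular and Hurwitz. A quadratic Lyapunov function $U$ of that system satisfies

$$\mathcal L_NU\le-|X-X_*|^2+C|u||X-X_*|+C/N.$$

Integrate and use Young's inequality. ∎

**Lemma 2.** *Suppose (C1) holds for the modes used by the workload. Then the eigenvalues of $Df(X_*)$ in $\operatorname{Re}s\ge0$ are the zeros of $1+LY$ there.*

*Proof.* With $e=\mu-\pi$, the linearization has $\dot e=eW+\pi\operatorname{diag}(u)W$. The matrix $W$ is Hurwitz on zero-sum row vectors.

For $\operatorname{Re}s\ge0$, the eigenvector equations give $x=-(s-A)^{-1}Bw$ and $u=-ZGw$. Since $\pi W=0$, the part of $u$ common to all modes drops out, so

$$e=-Lw\,\pi\operatorname{diag}(p)W(s-W)^{-1}.$$

The remaining equation $w=e(p)$ reads $w=-LYw$. The vector is nonzero exactly when $w\ne0$. ∎

**Lemma 3.** *If $\ell$ is a left eigenvector of $Df(X_*)$ whose eigenvalue has positive real part, then $\sigma^2:=\sum_{k\ne l}\pi_kW_{kl}|\ell\eta_{kl}|^2>0$.*

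*Proof.* Otherwise irreducibility makes $\ell$ vanish on all $\mu$-directions. Its $x$-part is then a left eigenvector of $A$ with the same eigenvalue, contrary to Assumption 1. ∎

A *closed observable* is a surjective linear function $y$ of $X-X_*$ such that $\dot y=\mathbf A(X)y$, with $\mathbf A$ continuous on $\mathcal K$. Put $\mathbf A_*=\mathbf A(X_*)$. A left eigenvector of $\mathbf A_*$, composed with $y$, is a left eigenvector of $Df(X_*)$.

**Lemma 4.** *Let $y$ be a closed observable and $V=y^\top Py$, with $P$ symmetric. Suppose that*

*(i) $\mathbf A_*$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>0$;*

*(ii) $P\mathbf A_*+\mathbf A_*^\top P\succ0$;*

*(iii) $\dot V\ge c|y|^2-C|V|$ on $\mathcal K$.*

*Then $\liminf_N\underline J_N>0$.*

*Proof.* Suppose not. By (9) and Lemma 1, along a subsequence there are $\nu_N\in\mathcal M_N$ converging weakly to the point mass at $X_*$.

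*Step 1: $\nu_N(N|y|^2\le R)\to0$ for every $R$.* Let $\tilde\nu$ be any vague limit point of the laws of $\tilde y=\sqrt N y$. For $\varphi\in C_c^\infty$, expand $\mathcal L_N\varphi(\tilde y)$ to second order. The remainder is $O(N^{-1/2})$. Replacing $X$ by $X_*$ in the coefficients changes the $\nu_N$-integral by $o(1)$. Thus $\int\mathcal L_*\varphi\,d\tilde\nu=0$, where

$$\mathcal L_*\varphi=\mathbf A_*\tilde y\cdot\nabla\varphi+\tfrac12\sum_{k\ne l}\pi_kW_{kl}\,\nabla^2\varphi[y_{kl},y_{kl}]$$

and $y_{kl}$ is the increment of $y$ under $\eta_{kl}$.

Let $\ell\mathbf A_*=\lambda\ell$ with $\ell\ne0$, and take $r=|\ell\tilde y|^2$ and $\varphi=-1/(\kappa+r)$. With $\sigma^2>0$ from Lemma 3,

$$\mathcal L_*\varphi\ge\frac{2r\operatorname{Re}\lambda+\sigma^2-4\sigma^2r/\kappa}{(\kappa+r)^2}>0\qquad\text{for }\kappa=\frac{2\sigma^2}{\operatorname{Re}\lambda}.$$

Let $\chi\in C_c^\infty$ equal one near the origin. As $R\to\infty$, the functions $\mathcal L_*(\varphi\,\chi(\cdot/R))$ are uniformly bounded and converge pointwise to $\mathcal L_*\varphi$. Hence $\int\mathcal L_*\varphi\,d\tilde\nu=0$, which forces $\tilde\nu=0$.

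*Step 2: a drift inequality.* Let $\Psi(r)=\operatorname{arsinh}(r/\kappa)$, with a new constant $\kappa\ge1$. Then $\Psi'=(\kappa^2+r^2)^{-1/2}$ and $|\Psi''|\le\Psi'/\kappa$. For $|t|\le\kappa/2$ we have $\Psi'(r+t)\le2\Psi'(r)$, so

$$|\Psi(r+t)-\Psi(r)-\Psi'(r)t|\le t^2\Psi'(r)/\kappa .$$

The jumps of $NV$ have size $O(|y|+1/N)$ and total rate $O(N)$, and $\mathcal L_N(NV)=N\dot V+O(1)$. For large $\kappa$ it follows that

$$\mathcal L_N\Psi(NV)\ge\frac{N\dot V-CN|y|^2/\kappa-C}{\sqrt{\kappa^2+N^2V^2}},\tag{10}$$

with $C$ independent of $\kappa$.

By (ii), $\dot V\ge c|y|^2$ on a neighborhood $\mathcal U$ of $X_*$. Fix $\kappa$ so that $C/\kappa$ is less than half of this $c$ and half of the $c$ in (iii). By (iii), the right side of (10) is then at least $-C_1$ on $\mathcal K$. For a large fixed $R$, it is at least $c_1>0$ on

$$\mathcal U_N=\mathcal U\cap\{N|y|^2>R\}.$$

Step 1 gives $\nu_N(\mathcal U_N)\to1$. Therefore $0=\int\mathcal L_N\Psi(NV)\,d\nu_N\ge c_1-o(1)$, a contradiction. ∎

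**Lemma 5.** *Let $\mathbf A_0$ be the matrix of the system*

$$\dot a=\lambda_0a,\qquad \dot b=B_1a+A_1b,$$

*where $A_1$ is Hurwitz and $B_1$ is real-linear. Here either $a\in\mathbb R$ and $\lambda_0=0$, or $a\in\mathbb C\cong\mathbb R^2$ and $\lambda_0=j\Omega\ne0$. Suppose that for each small $\varepsilon>0$ some workload has a closed observable $y=(a,b)$ with*

$$|a|\le1,\qquad|\mathbf A(X)-\mathbf A_0|\le C\varepsilon(1+|b|)\quad\text{on }\mathcal K,\tag{11}$$

*where $C$ is independent of $\varepsilon$. Suppose also that the eigenvalue $\lambda$ of $\mathbf A_*$ near $\lambda_0$ has positive real part. Then, for every sufficiently small $\varepsilon$, this workload has $\liminf_N\underline J_N>0$.*

*Proof.* We have $\mathbf A_*=\mathbf A_0+O(\varepsilon)$. Let $\tilde a=a+O(\varepsilon|y|)$ be the left eigenfunctional for $\lambda$. Let $\tilde b$ be the $b$-component of the spectral projection of $y$ onto the stable subspace of $\mathbf A_*$. The coordinates $(\tilde a,\tilde b)$ are equivalent to $y$ uniformly in $\varepsilon$, and in them $\mathbf A_*$ has the diagonal blocks $\lambda$ and $A_1+O(\varepsilon)$.

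Let $A_1^\top P_1+P_1A_1=-2I$, and set $V=|\tilde a|^2-\tilde b^\top P_1\tilde b$. Along $\mathbf A_*$, its derivative is at least $2\operatorname{Re}\lambda\,|\tilde a|^2+|\tilde b|^2$. This gives (ii) of Lemma 4. For (iii) there are two cases.

If $|V|\le\frac12\tilde b^\top P_1\tilde b$, then $|\tilde a|$, $|\tilde b|$ and $|y|$ are comparable, uniformly in $\varepsilon$. Since $|a|\le1$, this bounds $|y|$ uniformly. By (11), $\dot V\ge|\tilde b|^2-C\varepsilon|y|^2\ge c|y|^2$ for small $\varepsilon$.

Otherwise $|V|\ge c|y|^2$. For fixed $\varepsilon$ we have $|\dot V|\le C|y|^2$ on $\mathcal K$, so (iii) holds here too. Lemma 4 applies. ∎

## Appendix B. Proofs for Arbitrary Workloads

### A. Proof of Theorem 1: Necessity

**Case 1: (C1) or (C2) fails.** We first find $\Omega>0$ and $\xi\in\mathbb C^{\mathcal Q}$ with

$$\mathbf 1^\top\xi=0,\qquad\operatorname{Im}\big[G(j\Omega)\,(\xi^*Z(j\Omega))\,(p^\top\xi)\big]>0.\tag{12}$$

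If (C1) fails, rationality gives an $\Omega$ at which $\mathbf 1$, $p$ and $GZ(j\Omega)$ are linearly independent over $\mathbb C$. We can then solve $\mathbf 1^\top\xi=0$, $p^\top\xi=j$ and $(GZ)^*\xi=1$. If (C1) holds, the imaginary part in (12) equals $|p^\top\xi|^2\operatorname{Im}L(j\Omega)$, which can be made positive because (C2) fails.

*The workload.* Fix a positive probability vector $\pi^0$ on $\mathcal Q$, to be chosen below, and let $n=\lceil\varepsilon^{-3}\rceil$. The stages are the pairs $(k,q)\in\mathbb Z_n\times\mathcal Q$, with mode $q$. Put $\psi(k)=e^{2\pi jk/n}$. There are two kinds of transition.

- The clock $k$ advances by one at rate $\Omega/\sin(2\pi/n)$.
- From any other mode, the mode changes to $q$ at rate $\Lambda[\pi^0_q+\varepsilon\operatorname{Re}(\xi_q\psi(k))]$.

For small $\varepsilon$ this chain is irreducible, and its mode changes at rate at most $\Lambda$. Writing $1_q$ for the indicator of mode $q$,

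$$W\psi=\lambda_c\psi,\qquad W1_q=\Lambda[\pi_q^0+\varepsilon\operatorname{Re}(\xi_q\psi)-1_q],$$

where $\lambda_c=j\Omega-\Omega\tan(\pi/n)=j\Omega+O(\varepsilon^3)$.

The clock is uniform under $\pi$, so $\pi(\psi)=\pi(\psi^2)=0$ and $\pi(1_q)=\pi_q^0$. Each transition changes only one coordinate, so $W(\psi1_q)=1_qW\psi+\psi W1_q$. Integrating this against $\pi$ gives

$$\pi(\psi1_q)=\frac{\varepsilon\Lambda\bar\xi_q}{2(\Lambda-\lambda_c)}.\tag{13}$$

*A closed observable.* Let $a=\mu(\psi)$ and $m_q=\mu(1_q)-\pi^0_q$, so that $\mathbf 1^\top m=0$ and $w=p^\top m$. Along (8),

$$
\begin{aligned}
\dot a&=\lambda_ca+\lambda_c\sum_r(e^{u_r}-1)\,\mu(\psi1_r),\\
\dot m_q&=-\Lambda m_q+\varepsilon\Lambda\operatorname{Re}(\xi_qa)+\sum_r(e^{u_r}-1)\,\mu(1_r\,W1_q).
\end{aligned}\tag{14}
$$

Set $b=(b_x,b_m)=(x,m)/\varepsilon$. Write $e^{u_r}-1=\varepsilon g(u_r)(C_ub_x)_r$, with the smooth function $g(t)=(e^t-1)/t$. Then (4) and (14) show that $y=(a,b)$ is a closed observable.

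With $\Gamma=\operatorname{diag}\pi^0-\pi^0\pi^{0\top}$, we have

$$g(u_r)\,\mu(1_rW1_q)=-\Lambda\Gamma_{qr}+O(|u|+|m|+\varepsilon).$$

Since $u$ is bounded on $\mathcal K$ independently of $\varepsilon$, (11) holds with $\mathbf A_0$ given by

$$\dot a=j\Omega a,\qquad \dot b_x=Ab_x-Bp^\top b_m,\qquad \dot b_m=\Lambda[-b_m-\Gamma C_ub_x+\operatorname{Re}(\xi a)].$$

As $\pi^0$ approaches a vertex of the simplex, $\Gamma\to0$. The $b$-block $A_1$ then tends to a block triangular Hurwitz matrix, and

$$\kappa_0:=1-\frac{\Lambda\,G(j\Omega)\,p^\top\Gamma Z(j\Omega)}{\Lambda+j\Omega}\to1.$$

Fix $\pi^0$ so that $A_1$ is Hurwitz and (12) remains true when the bracket is divided by $\kappa_0$.

*The eigenvalue.* By (13) and (14), $\mathbf A_*-\mathbf A_0=O(\varepsilon^2)$, and the first row of $\mathbf A_*$ is

$$\dot a=\lambda_ca+\varepsilon^2\frac{\lambda_c\Lambda}{2(\Lambda-\lambda_c)}\,\xi^*C_ub_x .$$

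Complexify, using the coordinates $(a,\bar a,b)$. The simple eigenvalue $j\Omega$ of $\mathbf A_0$ has left eigenfunctional $a$. Its right eigenvector with $a=1$ has $\bar a=0$ and

$$C_ub_x=-G(j\Omega)Z(j\Omega)\,\frac{\Lambda\,p^\top\xi}{2(\Lambda+j\Omega)\kappa_0}.$$

First-order perturbation of this eigenvalue gives

$$\operatorname{Re}\lambda=\frac{\varepsilon^2\Omega\Lambda^2}{4(\Lambda^2+\Omega^2)}\operatorname{Im}\frac{G(j\Omega)(\xi^*Z(j\Omega))(p^\top\xi)}{\kappa_0}+O(\varepsilon^3).$$

This is positive for small $\varepsilon$, so Lemma 5 applies.

**Case 2: (C3) fails.** Take two stages, $\mathrm{hi}$ and $\mathrm{lo}$, each left at rate $\varepsilon/2\le\Lambda$. Put $a=\mu_{\rm hi}-\mu_{\rm lo}$ and $b=x$. Then $w=\Delta a/2$ and

$$\dot a=-\varepsilon a+\varepsilon\big[\mu_{\rm lo}\,g(u_{\rm lo})u_{\rm lo}-\mu_{\rm hi}\,g(u_{\rm hi})u_{\rm hi}\big].$$

Hence (11) holds with $\lambda_0=0$ and $A_1=A$. On the null vector of $\mathbf A_0$ with $a=1$, we have $u_{\rm hi}-u_{\rm lo}=-\Delta^2L(0)/2$. Therefore

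$$\lambda=\varepsilon\big(\Delta^2L(0)/4-1\big)+O(\varepsilon^2)>0,$$

and Lemma 5 applies again. This proves (b), and with it necessity. ∎

### B. Proof of Theorem 1: Sufficiency

Assume (C1)–(C3) and fix a workload.

*Step 1: the point mass at $X_*$ is the only invariant probability measure of (8) on $\mathcal K$.* An invariant measure is carried by the compact set $\bigcap_{t\ge0}\Phi_t(\mathcal K)$. It therefore defines a stationary process of bounded solutions on the whole time axis. By irreducibility and compactness, every $\mu_k$ is bounded away from zero on this set.

Along these solutions, (C1) gives $u_q=u_{\rm lo}+(p_q-p_{\rm lo})u_d$, where $u_d$ is the response of the stable filter $-L$ to $w$. Put

$$\mathcal H=\sum_k\mu_k\log\frac{\mu_k}{\pi_k},\qquad\phi_k=\frac{\mu_ke^{u_{q(k)}}}{\pi_k},$$

$$\mathcal D=\sum_{k\ne l}\pi_kW_{kl}\Big[\phi_k\log\frac{\phi_k}{\phi_l}-\phi_k+\phi_l\Big]\ge0 .$$

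Since $\pi W=0$, we have $\sum_k\dot\mu_k\log\phi_k=-\mathcal D$. Equivalently,

$$\dot{\mathcal H}=-\mathcal D-u_d\dot w.$$

Let $S$ be the spectral measure of $w$. Taking expectations and using (C2),

$$\mathbb E\,\mathcal D=-\mathbb E[u_d\dot w]=\int_{\mathbb R}\Omega\operatorname{Im}L(j\Omega)\,dS(\Omega)\le0 .$$

Thus $\mathcal D$ vanishes along almost every solution. Then $\phi_k$ does not depend on $k$, so $\dot\mu=0$ and $w$ is constant. It follows that $\mu_k\propto\pi_ke^{\vartheta p_{q(k)}}$, with $\vartheta=L(0)w$.

Suppose $w\ne0$. The derivative in $\vartheta$ of the mean of $p$ under this tilted law is its variance. The variance is positive and at most $\Delta^2/4$. Equality forces the mean to be $(p_{\rm hi}+p_{\rm lo})/2$, so it occurs for at most one $\vartheta$. Hence $0<w/\vartheta<\Delta^2/4$, which contradicts (C3). So $w=0$ and $X=X_*$.

*Step 2: safety.* As in [17], weak limits of stationary laws are invariant for the mean-field flow. Indeed, any weak limit $\nu$ of measures $\nu_N\in\mathcal M_N$, with $N\to\infty$, satisfies $\int f\cdot\nabla\varphi\,d\nu=0$. Applying this to $\varphi\circ\Phi_t$ shows that $\nu$ is invariant. Step 1 and (9) give $\overline J_N\to0$.

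*Step 3: local stability when (C3) is strict.* If $p$ is constant on the stages, then $Y=0$ and Lemma 2 shows that $Df(X_*)$ is Hurwitz. Otherwise, for $\Omega>0$ let $\varphi=(j\Omega-W)^{-1}(p-\pi(p))$. Then

$$\operatorname{Im}Y(j\Omega)=\Omega\operatorname{Re}\hat\gamma(j\Omega)=\frac\Omega2\sum_{k\ne l}\pi_kW_{kl}|\varphi_l-\varphi_k|^2>0 .$$

By (C2), $L(j\Omega)\ne-1/Y(j\Omega)$. Also $1+L(0)Y(0)=1-L(0)\gamma(0)>0$, because $\gamma(0)\le\Delta^2/4$. By Lemma 2, $Df(X_*)$ has no imaginary eigenvalue.

The same holds with $C_u$ replaced by $tC_u$, for each $t\in[0,1]$. The matrix is Hurwitz at $t=0$, hence also at $t=1$.

*Step 4: the rate.* We use the argument of [13]. Every limit set of (8) carries an invariant measure, so it contains $X_*$. By Step 3 and compactness, $X_*$ attracts $\mathcal K$ uniformly and exponentially. Choose $t_0$ with $|\Phi_{t_0}X-X_*|^2\le\frac12|X-X_*|^2$ on $\mathcal K$. The smooth function $U=\int_0^{t_0}|\Phi_tX-X_*|^2dt$ satisfies

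$$\mathcal L_NU\le-\tfrac12|X-X_*|^2+C/N.$$

Integrating against $\nu\in\mathcal M_N$ and using (9) proves (a). ∎

### C. Proof of Theorem 2

*The network.* The energy

$$E=\tfrac12\Big(\varpi^\top M\varpi+\delta^\top B_r\delta+\sum_i\tau_iR_i(p_i^{\rm m})^2\Big)$$

satisfies $\dot E=-\varpi^\top D\varpi-\sum_iR_i(p^{\rm m}_i)^2-\omega d$. LaSalle's principle shows that (1) is asymptotically stable.

For the lag $T\dot v=-v+\omega$ with $d=K_{dc}v$, add $\frac12K_{dc}Tv^2$ to $E$. This replaces $-\omega d$ by $-K_{dc}v^2$ and gives Assumption 1. The cases $T=0$ and $K_{dc}=0$ are immediate.

Let $\hat\varpi(s)$ be the transfer function from $-d$ to $\varpi$. It solves

$$\Big(sM+D+\operatorname{diag}\frac{R_i^{-1}}{1+\tau_is}+\frac{B_r}{s}\Big)\hat\varpi=h.$$

In steady state all frequencies agree, and summing the rows gives $\hat\varpi(0)=\mathbf 1/b_0$. Multiplying the equation at $s=j\Omega$ by $\hat\varpi^*$ shows that $\operatorname{Re}G_0(j\Omega)\ge\hat\varpi^*D\hat\varpi>0$ and

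$$\frac{\operatorname{Im}G_0(j\Omega)}\Omega=\frac{\hat\varpi^*B_r\hat\varpi}{\Omega^2}+\sum_i\frac{\tau_i|\hat\varpi_i|^2}{R_i(1+\tau_i^2\Omega^2)}-\sum_iM_i|\hat\varpi_i|^2 .$$

The first term is nonnegative. Letting $\Omega\to0$ gives

$$G_0'(0)/G_0(0)\ge T_0.\tag{15}$$

The ratio defining $T_*$ thus extends continuously to $\Omega=0$, with value at least $T_0$. It is negative for large $\Omega$, because $G_0(s)\sim h^\top M^{-1}h/s$. Hence $T_0\le T_*<\infty$.

*The criterion.* Under (5), condition (C1) means $z_q=\beta_0+\beta p_q$, and $\beta\ne0$ because the $z_q$ are not all equal. Then

$$L=\frac{\beta FG_0}{1+K_{dc}FG_0},\qquad \operatorname{Im}L=\frac{\beta\operatorname{Im}(FG_0)}{|1+K_{dc}FG_0|^2},\qquad L(0)=\frac\beta{b_0+K_{dc}} .$$

Since $L$ is stable and strictly proper, Cauchy's formula gives

$$L(0)=-\frac2\pi\int_0^\infty\frac{\operatorname{Im}L(j\Omega)}{\Omega}\,d\Omega.$$

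So (C2) forces $\beta>0$, and the stated equivalence follows from Theorem 1.

As $\Omega\to0$, the phase condition gives $(FG_0)'(0)\le0$. With (15), this proves (a). For a first-order lag, $\operatorname{Im}(FG_0)$ has the sign of $\operatorname{Im}G_0-\Omega T\operatorname{Re}G_0$, which proves (b). ∎

## Appendix C. Proofs for Training Workloads

**Proof of Theorem 3(a).** With two modes, (C1) is automatic. By Lemma 2, $Df(X_*)$ has a nontrivial unstable subspace. Let $\Pi$ be the spectral projection onto it and $A_u$ the restriction of $Df(X_*)$ to it. Choose an inner product on this subspace with $\langle\zeta,A_u\zeta\rangle\ge c|\zeta|^2$.

By the center-stable manifold theorem [16], the smooth field $f$ has a locally invariant $C^3$ graph through $X_*$, tangent to $\ker\Pi$. Subtracting the graph function from $\Pi(X-X_*)$ gives a $C^3$ map $\zeta$ that vanishes exactly on the graph, with $D\zeta(X_*)=\Pi$. By invariance, $\dot\zeta=\mathbf M(X)\zeta$, where $\mathbf M$ is continuous and $\mathbf M(X_*)=A_u$.

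For $r=N|\zeta|^2$, Taylor expansion gives

$$\mathcal L_Nr=2N\langle\zeta,\mathbf M\zeta\rangle+\sum_{k\ne l}\alpha_{kl}|D\zeta\,\eta_{kl}|^2+O(|\zeta|+1/N).$$

By Lemma 3, the sum is positive at $X_*$. So $\mathcal L_Nr\ge c(r+1)$ on a fixed ball around $X_*$, for large $N$.

The jumps of $r$ are bounded, and the rate-weighted sum of their squares is at most $C(r+1)$. Using $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, we obtain on this ball, for a large fixed $\kappa$,

$$\mathcal L_N\log(\kappa+r)\ge\frac{(c-C/\kappa)(r+1)}{\kappa+r}\ge c_1>0 .$$

Since $0\le\log(\kappa+r)\le C\log N$, Dynkin's formula bounds the expected exit time by $C\log N$.

Now multiply $\log(\kappa+r)$ by a smooth nonnegative cutoff that is supported in the ball and equals one near $X_*$. The generator of the product is at least $c_1$ on a smaller ball $\mathcal U$, and at least $-C\log N$ elsewhere. Every $\nu\in\mathcal M_N$ therefore has $\nu(\mathcal K\setminus\mathcal U)\ge c/\log N$. Lemma 1 and (9) complete the proof. ∎

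**Proof of Theorem 3(b).** The Fourier basis diagonalizes the cycle, and gives

$$Y(s)=\sum_{k=1}^{n-1}\frac{\rho_k\lambda_k}{s-\lambda_k},\qquad \lambda_k=\frac{n\Omega}{2\pi}\big(e^{2\pi jk/n}-1\big),\qquad\rho_k=\frac{\Delta^2\sin^2(\pi k\theta)}{n^2\sin^2(\pi k/n)} .$$

Here $\sum_k\rho_k=\Delta^2\theta(1-\theta)\le\gamma_0$.

Substitute $s=\lambda_1(1+\rho_1v)$, with $v$ in a bounded set. The first term of $Y$ equals $1/v$. For $k\ge2$ we have $|\lambda_k-\lambda_1|\ge|\lambda_1|$, so $|\lambda_k/(s-\lambda_k)|\le4$ once $\rho_1|v|\le\frac12$. The remaining terms thus sum to at most $4\gamma_0$ in modulus.

As $\gamma_0\to0$ and $n\to\infty$, the analytic function $v(1+LY)$ therefore converges to $v+L(j\Omega)$, uniformly on bounded sets. By Rouché's theorem, it has a zero $v=-L(j\Omega)+o(1)$, which is nonzero.

Finally, $\lambda_1\to j\Omega$ and $\operatorname{Re}\lambda_1\ge-\pi\Omega/n$. The corresponding zero of $1+LY$ satisfies

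$$\operatorname{Re}s\ge\Omega\Big[\rho_1\big(\operatorname{Im}L(j\Omega)-o(1)\big)-\frac\pi n\Big].$$

Since $\rho_1\ge\Delta^2\sin^2(\pi\theta)/\pi^2$, this is positive under (7) when $\gamma_0$ is small and $n_0$ is large. ∎
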